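# Necessary and sufficient conditions for uniform local asymptotic normality of the empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Schick (2018) derived the uniform local asymptotic normality of the empirical likelihood from two conditions on the constraint function, one on its sums and one on its sums of squares. We determine what is needed, for independent and identically distributed observations and a fixed number of constraints with mean zero and a finite nonsingular dispersion matrix at the true parameter. For a known constraint function, the condition on the sums implies the other one. It is also necessary, up to a nonrandom change of basis and a dependence of the slope on the sample size. In fact, every locally uniform quadratic expansion with tight coefficients arises in this way. Analogous results hold uniformly over sets of nuisance parameters. For estimated constraint functions that satisfy the condition on the sums and are consistent in empirical measure, we replace the condition on the squares by a weaker one that is necessary and sufficient.

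**AMS subject classifications:** Primary 62G05; secondary 62G20, 60F05.

**Keywords and phrases:** Irregular and estimated constraints, converse theorem, convex conjugate, uniform local asymptotic normality.

## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent observations with common distribution $Q$ on a measurable space $\mathcal Z$. A parameter $\theta$ in an open subset $\Theta$ of $\mathbb R^k$ is tied to $Q$ through a *constraint function* $u:\mathcal Z\times\Theta\to\mathbb R^m$, measurable in its first argument. The dimensions $k$ and $m$ are fixed. The basic assumption is the following.

**(K0)** The function $w=u(\cdot,\theta)$ satisfies $\int w\,dQ=0$, and $W=\int ww^\top dQ$ is finite and positive definite.

Put $U_n=n^{-1/2}\sum_{j=1}^n w(Z_j)$ and $\theta_{nt}=\theta+n^{-1/2}t$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix. When a supremum is not measurable, $o_P(1)$ refers to outer probability on $\mathcal Z^n$. Statements involving $C$ are required for every finite $C$.

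The empirical likelihood of Owen (2001 [10]) is
$$
\mathcal R_n(\vartheta)=\sup\Big\{\prod_{j=1}^n n\pi_j:\ \pi_j\ge0,\ \sum_{j=1}^n\pi_j=1,\ \sum_{j=1}^n\pi_ju(Z_j,\vartheta)=0\Big\},
$$
with $\sup\emptyset=0$. The local log-likelihood ratio $\mathcal L_n(t)=\log(\mathcal R_n(\theta_{nt})/\mathcal R_n(\theta))$ satisfies the *uniform local asymptotic normality* (ULAN) condition if
$$
\sup_{|t|\le C}\big|\mathcal L_n(t)-t^\top\Gamma_n+\tfrac12t^\top Jt\big|=o_P(1)\tag{1.1}
$$
for a positive definite matrix $J$ and random vectors $\Gamma_n\Rightarrow N(0,J)$. This condition underlies maximum empirical likelihood estimation and empirical likelihood ratio testing.

Qin and Lawless (1994 [13]) treated smooth constraint functions. Irregular ones were admitted by Molanes Lopez, Van Keilegom and Veraverbeke (2009 [8]) and by Parente and Smith (2011 [11]). Peng and Schick (2018 [12]) reduced the assumptions to (K0) and the following two, in which $A$ is an $m\times k$ matrix.

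**(K1)** $\displaystyle\sup_{|t|\le C}\frac1n\sum_{j=1}^n|u(Z_j,\theta_{nt})-w(Z_j)|^2=o_P(1)$.

**(K2)** $\displaystyle\sup_{|t|\le C}\Big|n^{-1/2}\sum_{j=1}^nu(Z_j,\theta_{nt})-U_n+At\Big|=o_P(1)$.

Their Theorem 1.2 states that (K0)–(K2), with $A$ of rank $k$, imply
$$
\sup_{|t|\le C}\big|-2\log\mathcal R_n(\theta_{nt})-(U_n-At)^\top W^{-1}(U_n-At)\big|=o_P(1),\tag{1.2}
$$
and hence ULAN with $J=A^\top W^{-1}A$. Our first theorem removes (K1) and gives a converse. It uses a weak form of continuity.

**(K3)** $u(\cdot,\vartheta)\to w$ in $Q$-probability as $\vartheta\to\theta$.

**Theorem 1.1.** *Assume (K0), and let $A$ be an $m\times k$ matrix. Then (K2) holds if and only if (K3) and (1.2) hold. Moreover, (K2) implies (K1).*

Thus (K1) can be deleted from Theorem 1.2 of [12] and from the construction of efficient estimators in its Theorem 1.3.

The ULAN condition says less than (1.2), since it does not specify $\Gamma_n$. Also, $\mathcal R_n(\vartheta)$ is unchanged when $u(\cdot,\vartheta)$ is multiplied by an invertible matrix, so a characterization must allow for such matrices. This leads to the next condition.

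**(K2\*)** There are a bounded sequence of nonrandom $m\times k$ matrices $A_n$ and nonrandom invertible $m\times m$ matrices $M_n(t)$ such that
$$
\sup_{|t|\le C}\Big|M_n(t)\,n^{-1/2}\sum_{j=1}^nu(Z_j,\theta_{nt})-U_n+A_nt\Big|=o_P(1).
$$

Our main result describes all quadratic expansions of $\mathcal L_n$ with tight coefficients. It assumes no continuity of $u$ and no moments at $\vartheta\ne\theta$.

**Theorem 1.2.** *Assume (K0). Let $\Gamma_n$ be random vectors and $J_n$ random symmetric matrices, both bounded in probability. Then*
$$
\sup_{|t|\le C}\big|\mathcal L_n(t)-t^\top\Gamma_n+\tfrac12t^\top J_nt\big|=o_P(1)\tag{1.3}
$$
*holds if and only if (K2\*) holds with matrices $A_n$ satisfying*
$$
\Gamma_n=A_n^\top W^{-1}U_n+o_P(1)\quad\text{and}\quad J_n=A_n^\top W^{-1}A_n+o_P(1).\tag{1.4}
$$
*Under (K3) one can take $M_n(t)=I$.*

Taking $J_n=J$ and using the central limit theorem for $U_n$, we obtain the following characterization.

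**Corollary 1.1.** *Under (K0), the ULAN condition holds with a positive definite matrix $J$ if and only if (K2\*) holds with $A_n^\top W^{-1}A_n\to J$.*

By (1.4), the curvature in (1.3) is asymptotically nonrandom and the information identity is automatic. Under (K0), therefore, such an expansion can produce neither a mixed normal limit nor a sandwich variance.

The earlier results that we know of give sufficient conditions only. Besides [12], the closest is that of Hjort, McKeague and Van Keilegom (2018 [5]), whose Lemma 1 assumes uniform convergence of the sample second moments and uniform negligibility of the summands. Conditions of these two kinds also appear in their plug-in theory (2009 [4]) and in the work of Namkoong (2026 [9]) on nonsmooth functionals of a mean. Our converse is in the spirit of the necessity of differentiability in quadratic mean in Le Cam (1986 [7], Chapter 17), and of the theorem of Giné, Götze and Mason (1997 [2]) on the Student statistic. Neither result is used here.

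The implication from (K2) to (K1) is a local relative of the fact that the squares of a Donsker class with bounded means obey a uniform weak law of large numbers; see van der Vaart and Wellner (1996 [15], Section 2.10). We prove it by randomization, a method developed by Giné and Zinn (1984 [3]), among others.

Most of the work lies in the converse. We hold part of the sample fixed and let the rest vary. In the limit, $-2\log\mathcal R_n$ becomes a convex function of a Gaussian vector, and the conjugate of this function gives information about the fixed observations. This rules out influential observations and also yields uniformity in $t$.

Section 2 treats nuisance parameters and strengthens Theorem 2.2 of [12]. Section 3 gives examples, one of which shows that the converse fails for arbitrary constraint functions estimated from the same sample. Section 4 collects tools. In Section 5 we prove a theorem for triangular arrays and derive the above results from it.

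## 2. The expansion in the presence of nuisance parameters

We now let the constraint function depend on $n$ and on a nuisance parameter. Its limit at $\theta$ is again called $w$, and $U_n$ is defined as before.

**(L0)** The function $w:\mathcal Z\to\mathbb R^m$ satisfies $\int w\,dQ=0$, and $W=\int ww^\top dQ$ is finite and positive definite.

Let $H_n$ be any nonempty set, and let $\mathcal R_n(\vartheta,\eta)$ be the empirical likelihood for a nonrandom constraint function $u_n(\cdot,\vartheta,\eta)$, $\eta\in H_n$. Put $r_{nt\eta}=u_n(\cdot,\theta_{nt},\eta)-w$.

**Theorem 2.1.** *Assume (L0), let $A$ be an $m\times k$ matrix, and take suprema over $|t|\le C$ and $\eta\in H_n$. Then*
$$
\sup\Big|n^{-1/2}\sum_{j=1}^nr_{nt\eta}(Z_j)+At\Big|=o_P(1)\tag{2.1}
$$
*holds if and only if both*
$$
\sup\int\min(1,|r_{nt\eta}|)\,dQ\to0\tag{2.2}
$$
*and*
$$
\sup\big|-2\log\mathcal R_n(\theta_{nt},\eta)-(U_n-At)^\top W^{-1}(U_n-At)\big|=o_P(1)\tag{2.3}
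$$
*hold. Moreover, (2.1) implies $\sup n^{-1}\sum_j|r_{nt\eta}(Z_j)|^2=o_P(1)$.*

Thus (2.1) gives the expansion for every plug-in estimator $\hat\eta$ that belongs to $H_n$ with probability tending to one. The analogue of Theorem 1.2 is contained in Theorem 5.1.

Next let $\hat u_n$ be any estimated constraint function, with empirical likelihood $\hat{\mathcal R}_n$. Put $r_{nj}(t)=\hat u_n(Z_j,\theta_{nt})-w(Z_j)$. Theorem 2.2 of [12] derives
$$
\sup_{|t|\le C}\big|-2\log\hat{\mathcal R}_n(\theta_{nt})-(U_n-At)^\top W^{-1}(U_n-At)\big|=o_P(1)\tag{2.4}
$$
from (L0) and the following conditions, with $A$ of rank $k$.

**(L1)** $\sup_{|t|\le C}n^{-1}\sum_j|r_{nj}(t)|^2=o_P(1)$.

**(L2)** $\sup_{|t|\le C}|n^{-1/2}\sum_jr_{nj}(t)+At|=o_P(1)$.

**Remark 2.1.** Assume (L0), and suppose that $\hat u_n$ is computed from an independent sample and that the suprema involved are measurable. Then (L2) is equivalent to (2.4) together with the version of (2.2) in probability, and it implies (L1). To see this, pass to subsequences along which the relevant conditional probabilities converge almost surely, and apply Theorem 2.1 conditionally.

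For cross-fitting with a fixed number of folds, suppose (L2) holds on each fold with $A$ multiplied by the relative size of the fold. Then (L1) follows from Lemma 4.2, applied to each fold conditionally on the others.

If $\hat u_n$ depends on the observations in an arbitrary way, (L1) cannot simply be omitted. Under a weak consistency assumption, however, mean squares need to be controlled in only one direction.

**Theorem 2.2.** *Assume (L0), (L2) and*
$$
\sup_{|t|\le C}\frac1n\sum_{j=1}^n\min(1,|r_{nj}(t)|)=o_P(1).\tag{2.5}
$$
*Then (2.4) holds if and only if*
$$
\sup_{|t|\le C}\ \inf_{\lambda\in\mathbb R^m}\Big\{|\lambda-W^{-1}(U_n-At)|^2+\frac1n\sum_{j=1}^n(\lambda^\top r_{nj}(t))^2\Big\}=o_P(1).\tag{2.6}
$$

Condition (L1) implies (2.5), and it implies (2.6) on taking $\lambda=W^{-1}(U_n-At)$. So this result contains Theorem 2.2 of [12]. Example 3.3 shows that it is strictly stronger.

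## 3. Quantiles and other examples

**Example 3.1.** Let $Z_1$ be real with mean zero and distribution function $F$. Suppose $F$ is continuous at $\theta$ and $F(\theta)=\gamma$. Take $u(z,\vartheta)=(\mathbf 1[z\le\vartheta]-\gamma,\ z)^\top$ and assume (K0). Example 5.5 of [12] yields ULAN if $F$ has a positive derivative at $\theta$. This assumption is also necessary.

Indeed, (K3) holds, so ULAN gives (K2\*) with $M_n(t)=I$. For bounded $t_n$, the variance of $n^{-1/2}\sum_ju(Z_j,\theta_{nt_n})-U_n$ tends to zero. Hence
$$
\big(n^{1/2}[F(\theta_{nt_n})-F(\theta)],\ 0\big)^\top=-A_nt_n+o(1).
$$
Thus $A_n=(-c_n,0)^\top+o(1)$ with $c_n\ge0$. The convergence $A_n^\top W^{-1}A_n\to J>0$ forces $c_n\to c>0$, and therefore $F'(\theta)=c$.

**Example 3.2.** The matrices $A_n$ need not converge. Let $Q=N(0,I_2)$, $\Theta=(-1/3,1/3)$ and $\theta=0$. Put $u(z,0)=z$ and, for $\vartheta\neq0$,
$$
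u(z,\vartheta)=z-\vartheta a(\vartheta),\qquad a(\vartheta)=\big(\cos\log\log|\vartheta|^{-1},\ \sin\log\log|\vartheta|^{-1}\big)^\top .
$$
Then $|t|\,|a(n^{-1/2}t)-a(n^{-1/2})|\to0$ uniformly for $0<|t|\le C$. So (K2\*) holds with $A_n=a(n^{-1/2})$, and ULAN holds with $J=1$. But (K2) fails for every $A$.

**Example 3.3.** Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Take $Q=N(\theta e_1,I_2)$ and $u(z,\vartheta)=z-\vartheta e_1$, so that $W=I$ and $A=e_1$. For unit vectors $e(\vartheta)$, set
$$
\hat u_n(z,\vartheta)=u(z,\vartheta)+n^{1/2}\big(\mathbf 1[z=Z_1]-\mathbf 1[z=Z_2]\big)e(\vartheta).
$$
Then (L2) and (2.5) hold, while (L1) fails. If $e(\vartheta)$ is orthogonal to $\sum_ju(Z_j,\vartheta)$, then (2.6) holds with $\lambda=U_n-At$, and (2.4) follows. If $e(\vartheta)=e_2$, the infimum in (2.6) at $t=0$ equals $\frac23(e_2^\top U_n)^2$, and (2.4) fails.

Now take $\hat u_n(z,\vartheta)=u(z,\vartheta)-2e_2e_2^\top\bar Z$, where $\bar Z$ is the sample mean. This reverses the sign of the second coordinate of $U_n-At$. Condition (L1) holds, and Lemma 4.1(iii) gives (2.4), but (L2) fails. So (L2) is not necessary for arbitrary estimated constraint functions.

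## 4. On sums and sums of squares

For a list $x=(x_1,\dots,x_n)$ of vectors in $\mathbb R^m$, define
$$
\Lambda(x)=2\sup_{\lambda\in\mathbb R^m}\sum_{j=1}^n\log(1+\lambda^\top x_j),\tag{4.1}
$$
where the logarithm of a nonpositive number is $-\infty$. This quantity is nonnegative and invariant under invertible linear maps. We shall use the bound
$$
|\log(1+a)-a+a^2/2|\le|a|^3,\qquad |a|\le1/2.\tag{4.2}
$$
The next lemma is elementary. Parts (i) and (iii) are well known, see [10] and [12], and the concavity argument is that of Hjort and Pollard (1993 [6]).

**Lemma 4.1.**

*(i) The empirical likelihood for the constraint $\sum_j\pi_jx_j=0$ equals $\exp(-\Lambda(x)/2)$. The supremum in (4.1) is attained if it is finite.*

*(ii) If $\Lambda(x)\le K<\infty$, every maximizer $\lambda$ satisfies $\sum_j(\lambda^\top x_j)^2\le Ke^{K+2}$.*

*(iii) For a sequence of lists with $\sum_jx_j$ bounded, $\max_j|x_j|\to0$ and $\sum_jx_jx_j^\top\to I$, one has $\Lambda(x)-|\sum_jx_j|^2\to0$.*

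*Proof.* Suppose some $\lambda$ makes all $\lambda^\top x_j$ nonnegative and one of them positive. Then $\Lambda(x)=\infty$, and every feasible $\pi$ has a zero coordinate. Otherwise the objective in (4.1) has a bounded domain within the span of the $x_j$, and so it has a maximizer $\lambda$. Put $a_j=\lambda^\top x_j$. The weights $1/(n(1+a_j))$ are feasible by the first-order condition and optimal by Jensen's inequality. This proves (i).

The first-order condition also gives $\Lambda(x)=2\sum_jh(a_j)$, where
$$
h(a)=\log(1+a)-\frac a{1+a}=\int_0^a\frac{s}{(1+s)^2}\,ds\ge0 .
$$
If $\Lambda(x)\le K$, then $1+a_j\le e^{1+K/2}$, and hence $2h(a_j)\ge e^{-K-2}a_j^2$. This proves (ii).

In (iii), the bound (4.2) shows that $2\sum_j\log(1+\lambda^\top x_j)$ differs from $2\lambda^\top\sum_jx_j-|\lambda|^2$ by $o(1)$, uniformly on bounded sets. By concavity, its maximum is eventually attained within distance one of $\sum_jx_j$. The claim follows. ∎

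The following inequality explains why (K1) is redundant. Here $P^*$ denotes outer probability.

**Lemma 4.2.** *For any class $\mathcal F$ of measurable functions from $\mathcal Z$ to $\mathbb R^m$ and any $\varepsilon>0$,*
$$
P^*\Big(\sup_{r\in\mathcal F}\sum_{j=1}^n|r(Z_j)|^2>10\varepsilon^2\Big)\le96\,P^*\Big(\sup_{r\in\mathcal F}\Big|\sum_{j=1}^nr(Z_j)\Big|>\varepsilon\Big).
$$

*Proof.* Let $B\subset\mathcal Z^n$ be a measurable set containing the event on the right. For $z\in\mathcal Z^{2n}$, call a permutation of its coordinates *bad* if either half of the permuted list belongs to $B$. The fraction $q(z)$ of bad permutations has mean at most $2P(B)$ under $Q^{2n}$. Hence $q\ge1/48$ with probability at most $96P(B)$.

Fix $z$ with $q(z)<1/48$, and fix $r\in\mathcal F$. Put $b_i=r(z_i)$, let $\bar b$ be their mean, and set $T=\sum_{i=1}^{2n}|b_i-\bar b|^2$. For a uniformly distributed permutation $\sigma$, let
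$$
D=\sum_{j=1}^nc_j,\qquad c_j=b_{\sigma(j)}-b_{\sigma(n+j)}.
$$
Then $E|D|^2=2nT/(2n-1)\ge T$. Given the unordered pairs $\{\sigma(j),\sigma(n+j)\}$, the $c_j$ have independent symmetric signs. Since $\sum_j|c_j|^2\le2T$, we get $E|D|^4\le3(2T)^2$.

If $T>0$, the Paley–Zygmund inequality yields
$$
P(|D|^2>T/2)\ge\frac{(E|D|^2)^2}{4E|D|^4}\ge\frac1{48}.
$$
So in all cases some permutation that is not bad has $|D|^2\ge T/2$. For this permutation both half sums have norm at most $\varepsilon$. Thus $T\le8\varepsilon^2$ and $|2n\bar b|\le2\varepsilon$, and
$$
\sum_{i=1}^{2n}|b_i|^2=T+2n|\bar b|^2\le10\varepsilon^2 .
$$
This holds for every $r$. Integrating out the last $n$ coordinates completes the proof. ∎

**Proof of Theorem 2.2.** We may assume $W=I$. Put $v_j=n^{-1/2}w(Z_j)$ and $x_j=n^{-1/2}\hat u_n(Z_j,\theta_{nt})$. By (2.5), if $\delta_n\to0$ slowly enough, the set $\mathcal E=\{j:|r_{nj}(t)|>\delta_n\}$ has $o_P(n)$ elements, uniformly in $|t|\le C$. By (L0) and (L2), the quantities
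$$
\max_j|v_j|,\quad\sum_jv_jv_j^\top-I,\quad\sum_{j\notin\mathcal E}|x_j-v_j|^2,\quad\sum_{j\in\mathcal E}|v_j|^2,\quad\sum_jx_j-U_n+At
$$
are then $o_P(1)$ uniformly in $|t|\le C$.

Since $U_n$ is tight, a subsequence argument reduces the theorem to a statement about nonrandom arrays for which these quantities tend to zero and $\sum_jx_j\to V$. We must show that $\Lambda(x)\to|V|^2$ if and only if there are $\lambda_n\to V$ with $\sum_j(\lambda_n^\top(x_j-v_j))^2\to0$.

Let $\varphi(a)=2(a-\log(1+a))\ge0$. Then
$$
\Lambda(x)=\sup_\lambda\Big\{h_n(\lambda)-\sum_{j\in\mathcal E}\varphi(\lambda^\top x_j)\Big\},\qquad h_n(\lambda)=2\lambda^\top\sum_jx_j-\sum_{j\notin\mathcal E}\varphi(\lambda^\top x_j).
$$
By (4.2), the concave functions $h_n$ converge locally uniformly to $|V|^2-|\lambda-V|^2$. Hence $\sup h_n\to|V|^2$, and $h_n(\lambda_n)\to|V|^2$ if and only if $\lambda_n\to V$. So $\Lambda(x)\to|V|^2$ if and only if $\sum_{j\in\mathcal E}\varphi(\lambda_n^\top x_j)\to0$ for some $\lambda_n\to V$.

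Now $\varphi(a)\sim a^2$ at zero, and $\varphi$ is bounded away from zero outside each neighborhood of zero. The last convergence is therefore equivalent to $\sum_{j\in\mathcal E}(\lambda_n^\top x_j)^2\to0$, and hence to $\sum_j(\lambda_n^\top(x_j-v_j))^2\to0$. ∎

## 5. A general result

In this section the common distribution $Q_n$ of $Z_1,\dots,Z_n$ may depend on $n$. Let $v_n:\mathcal Z\to\mathbb R^m$ satisfy the following condition.

**(B)** $\int v_n\,dQ_n=0$, $\ n\int v_nv_n^\top dQ_n=I$, and $n\int|v_n|^2\mathbf 1[|v_n|>\delta]\,dQ_n\to0$ for every $\delta>0$.

Put $V_n=\sum_jv_n(Z_j)$. For nonrandom $N=N_n\le n$, this Lindeberg condition gives
$$
V_n\Rightarrow N(0,I),\qquad\max_j|v_n(Z_j)|=o_P(1),\qquad\sum_{j\le N}v_nv_n^\top(Z_j)=\frac NnI+o_P(1).\tag{5.1}
$$
For measurable $f:\mathcal Z\to\mathbb R^m$, write $\ell_n(f)=\Lambda(f(Z_1),\dots,f(Z_n))$. Let $f_{nt\eta}$, for $t\in\mathbb R^k$ and $\eta\in H_n$, be arbitrary nonrandom functions of this kind.

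**Theorem 5.1.** *Assume (B). Let $\Gamma_n$ be random vectors and $J_n$ random symmetric matrices, both bounded in probability. With suprema over $|t|\le C$ and $\eta\in H_n$, the following are equivalent.*

*(a) $\sup\big|\ell_n(f_{nt\eta})-|V_n|^2+2t^\top\Gamma_n-t^\top J_nt\big|=o_P(1)$.*

*(b) There are nonrandom bounded matrices $A_n$ and nonrandom invertible matrices $M_{nt\eta}$ such that $\Gamma_n=A_n^\top V_n+o_P(1)$, $J_n=A_n^\top A_n+o_P(1)$ and*
$$
\sup\Big|\sum_{j=1}^nM_{nt\eta}f_{nt\eta}(Z_j)-V_n+A_nt\Big|=o_P(1).
$$

*Any matrices as in (b) satisfy*
$$
\sup\sum_{j=1}^n|M_{nt\eta}f_{nt\eta}(Z_j)-v_n(Z_j)|^2=o_P(1).\tag{5.2}
$$

We prepare the proof with two lemmas. The first concerns a list made of nonrandom vectors $x_{ni}$ and random vectors $y_{nj}$, finitely many for each $n$. Let $\Lambda_n$ be the value of (4.1) for this list, and let $\Lambda_{nR}$ be the same supremum restricted to $|\lambda|\le R$. Let $\zeta$ be a standard normal vector of some fixed dimension. We impose two conditions.

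**(C1)** There are nonrandom vectors $d_n$ and matrices $S$ and $L$, with $S-LL^\top$ nonnegative definite, such that
$$
\max_j|y_{nj}|=o_P(1),\qquad\sum_jy_{nj}y_{nj}^\top=S+o_P(1),\qquad\xi_n=\sum_jy_{nj}-d_n\Rightarrow L\zeta .
$$

**(C2)** $\Lambda_n=O_P(1)$ and $\lim_{R\to\infty}\limsup_nP(\Lambda_{nR}\ne\Lambda_n)=0$.

Define the closed convex function
$$
F_n(\lambda)=\lambda^\top S\lambda-2\lambda^\top d_n-2\sum_i\log(1+\lambda^\top x_{ni}),
$$
with values in $(-\infty,\infty]$.

**Lemma 5.1.** *Under (C1) and (C2), there is a convex function $\Phi:\mathbb R^m\to[0,\infty]$ such that the following hold along a subsequence.*

*(i) The function $z\mapsto\Phi(Lz)$ is finite and continuous, and $\Phi(Lz)\le|z|^2+O(1+|z|)$.*

*(ii) If $(\xi_n,Y_n)\Rightarrow(L\zeta,Y)$, then $(\Lambda_n,\xi_n,Y_n)\Rightarrow(\Phi(L\zeta),L\zeta,Y)$.*

*(iii) If $L$ has rank $m$ and $\Phi(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$, then*
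$$
\limsup_nF_n(\lambda)\le\sup_\xi\{2\lambda^\top\xi-\Phi(\xi)\},\qquad\lambda\in\mathbb R^m .
$$

*Proof.* The functions
$$
\Phi_{nR}(\xi)=\sup_{|\lambda|\le R}\{2\lambda^\top\xi-F_n(\lambda)\}
$$
are nonnegative, convex and Lipschitz with constant $2R$. By (4.2) and (C1),
$$
\Lambda_{nR}=\Phi_{nR}(\xi_n)+o_P(1).\tag{5.3}
$$
Since $\Lambda_{nR}\le\Lambda_n=O_P(1)$ and $\xi_n$ is tight, the numbers $\Phi_{nR}(0)$ are bounded in $n$. By the Arzelà–Ascoli theorem there is a subsequence along which $\Phi_{nR}\to\Phi_R$ locally uniformly for every positive integer $R$. Let $\Phi$ be the increasing limit of the $\Phi_R$.

By (5.3) and the tightness of $\Lambda_n$, the variables $\Phi_R(L\zeta)$ are tight uniformly in $R$. Hence $\Phi(L\zeta)$ is finite almost surely. A convex function that is finite almost everywhere is finite and continuous everywhere. Furthermore,
$$
\Phi_{nR}(Lz)-|z|^2=\sup_{|\lambda|\le R}\Big\{-|z-L^\top\lambda|^2-\big(F_n(\lambda)-|L^\top\lambda|^2\big)\Big\}.
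$$
The expression in braces is jointly concave in $(z,\lambda)$, so the supremum is concave in $z$. Thus $\Phi(Lz)-|z|^2$ is a finite concave function and has an affine majorant. This proves (i).

For fixed $R$, (5.3) gives (ii) with $\Lambda_{nR}$ and $\Phi_R$ in place of $\Lambda_n$ and $\Phi$. Condition (C2) allows us to let $R\to\infty$, by the converging-together theorem (Billingsley, 1999 [1], Theorem 3.2).

In (iii), $\Phi$ is finite and continuous on $\mathbb R^m$. Fix $\lambda$ and $0<\delta<1$. Choose $r$ such that $2\lambda^\top\xi-\Phi(\xi)<-\Phi(0)-2$ for $|\xi|=r$. By Dini's theorem there is an $R\ge|\lambda|$ such that $|\Phi_{nR}-\Phi|\le\delta$ on the ball $|\xi|\le r$ for all large $n$.

The concave function $2\lambda^\top\xi-\Phi_{nR}(\xi)$ is then smaller on the boundary of this ball than at zero, so its supremum is attained in the ball. A closed proper convex function equals its biconjugate (Rockafellar, 1970 [14], Theorem 12.2). Applied to $F_n$ restricted to the ball of radius $R$, this gives
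$$
F_n(\lambda)=\sup_\xi\{2\lambda^\top\xi-\Phi_{nR}(\xi)\}\le\sup_\xi\{2\lambda^\top\xi-\Phi(\xi)\}+\delta .\qquad∎
$$

The second lemma produces the change of basis. It assumes no moments of the functions involved.

**Lemma 5.2.** *Assume (B), and let $f_n$ satisfy $\ell_n(f_n)=O_P(1)$. Suppose that for every $\varepsilon>0$ there are functions $g_n:\mathcal Z\to\mathbb R^m$ with $\ell_n(g_n)=O_P(1)$ and*
$$
\ell_n(f_n)+\varepsilon\ell_n(g_n)\ge|V_n|^2-o_P(1).\tag{5.4}
$$
*Then there are nonrandom invertible matrices $M_n$ such that $\sum_j|M_nf_n(Z_j)-v_n(Z_j)|^2=o_P(1)$.*

*Proof.* Let $D_n$ be the minimum of $\sum_j|Mf_n(Z_j)-v_n(Z_j)|^2$ over all $m\times m$ matrices $M$. Fix $0<\varepsilon\le1/6$. In the first three steps we show that
$$
P(D_n>13m\varepsilon)\to0.\tag{5.5}
$$

*Step 1: Fixing part of the sample.* Let $N=\lceil\varepsilon n\rceil$ and $S_f=\sum_{j\le N}f_nf_n^\top(Z_j)$, with Moore–Penrose inverse $S_f^+$. Put $\rho_f(z)=f_n(z)^\top S_f^+f_n(z)$ if $f_n(z)$ lies in the range of $S_f$, and $\rho_f(z)=\infty$ otherwise. Define $\rho_g$ in the same way.

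Consider the orthogonal projection onto the column space of the matrix with rows $f_n(Z_j)^\top$, $j\le N+1$. Its trace is at most $m$. Its last diagonal entry is $\rho_f/(1+\rho_f)$ evaluated at $Z_{N+1}$, read as one if $\rho_f=\infty$. By exchangeability this entry has mean at most $m/(N+1)$. The same holds for $\rho_g$. Therefore
$$
\kappa_n=n\int\big[\min(1,\rho_f)+\min(1,\rho_g)\big]\,dQ_n
$$
has mean at most $4m/\varepsilon$ and is $O_P(1)$.

Choose $\gamma_n\to0$ with $n\gamma_n\to\infty$ and $n\int|v_n|^2\mathbf 1[|v_n|>\gamma_n]\,dQ_n\to0$. Let $B_n=\{\rho_f\le\gamma_n,\ \rho_g\le\gamma_n\}$. Then
$$
Q_n(B_n^c)\le\frac{\kappa_n}{n\gamma_n}=o_P(1),\qquad n\int_{B_n^c}|v_n|^2dQ_n\le o(1)+\gamma_n\kappa_n=o_P(1).\tag{5.6}
$$

Call $j$ *fixed* if $j\le N$ or $Z_j\notin B_n$, and *free* otherwise. The *fixed data* consist of the fixed indices and their observations. Given these data, the free observations are independent with distribution $Q_n'=Q_n(\cdot\mid B_n)$. Denote their number by $N'$. From (5.1), (5.6) and Markov's inequality given $Z_1,\dots,Z_N$, we obtain
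$$
\frac{N'}n\to1-\varepsilon,\qquad\sum_{\rm fixed}|v_n(Z_j)|^2\to\varepsilon m,\qquad\sum_{\rm free}|v_n(Z_j)|^2\to(1-\varepsilon)m\tag{5.7}
$$
in probability.

Suppose the probability in (5.5) is at least $2\alpha>0$ along a subsequence. Then its conditional version, given the fixed data, is at least $\alpha$ with probability at least $\alpha$. For each large $n$ we select such a value of the fixed data. We do this so that the finitely many $o_P(1)$ and $O_P(1)$ statements above, including the hypotheses and the tightness of $V_n$, remain true conditionally.

Markov's inequality makes this selection possible. If $P(|Y_n|>\delta_n)\le\delta_n^2$, the corresponding conditional probability exceeds $\delta_n$ with probability at most $\delta_n$. For tight $Y_n$ and any $\beta>0$, choose $K_i$ with $\sup_nP(K_i<|Y_n|<\infty)\le\beta4^{-i}$ for $i\ge1$. Outside an event of probability at most $\beta$, the corresponding conditional probabilities are at most $2^{-i}$ for all $i$. Infinite values are covered by the first argument.

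In Steps 2 and 3 all probabilities are conditional on the selected values, and we pass to subsequences as needed.

*Step 2: The limit.* Choose invertible $T_n$ such that the vectors $x_{nj}=T_nf_n(Z_j)$, for fixed $j$, satisfy $\sum_jx_{nj}x_{nj}^\top=\Pi_n$, an orthogonal projection. We may assume $\Pi_n\to\Pi$. For free $j$, put $y_{nj}=T_nf_n(Z_j)$.

Since $T_nS_fT_n^\top\le\Pi_n$, we have $(\lambda^\top y_{nj})^2\le\rho_f(Z_j)\lambda^\top\Pi_n\lambda$ for all $\lambda$. Thus $y_{nj}$ lies in the range of $\Pi_n$, and
$$
|y_{nj}|^2\le\gamma_n,\qquad N'E|y_{nj}|^2\le\kappa_n/Q_n(B_n)=O(1).\tag{5.8}
$$
A maximizer in (4.1) can be taken in the range of $\Pi_n$, where $|\lambda|^2=\sum_j(\lambda^\top x_{nj})^2$. So Lemma 4.1(ii) gives (C2). We treat $g_n$ in the same way and denote its free vectors by $y'_{nj}$.

By (5.6) and the Cauchy–Schwarz inequality, $n^{1/2}\int v_n\,dQ_n'\to0$ and $n\int v_nv_n^\top dQ_n'\to I$. The Lindeberg condition persists under $Q_n'$. Hence the centered sums of $y_{nj}$, $y'_{nj}$ and $v_n(Z_j)$ over the free indices converge jointly in distribution to
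$$
(L\zeta,\ L'\zeta,\ L_0\zeta),\qquad\zeta\sim N(0,I_{3m}),\qquad L_0L_0^\top=(1-\varepsilon)I .
$$
The tight vector $V_n$ differs from the last of these sums by a constant. So it converges jointly with them to $b+L_0\zeta$ for some $b$.

Put $S=\lim N'E[y_{nj}y_{nj}^\top]$ and $G=LL_0^\top$. Then $S\ge LL^\top$. Also $N'E[y_{nj}]\int v_n^\top dQ_n'\to0$. Thus (5.8) and Chebyshev's inequality give
$$
\sum_{\rm free}y_{nj}y_{nj}^\top=S+o_P(1),\qquad\sum_{\rm free}y_{nj}v_n(Z_j)^\top=G+o_P(1).\tag{5.9}
$$

Lemma 5.1 now applies to $f_n$ and to $g_n$, with $d_n$ the mean of the respective free sum. Call the resulting functions $\Phi$ and $\Psi$. By (5.4), part (ii) of that lemma, and continuity,
$$
\Phi(Lz)+\varepsilon\Psi(L'z)\ge|b+L_0z|^2,\qquad z\in\mathbb R^{3m}.
$$
Bound $\Psi$ by part (i) and take $z=L_0^\top s$. Since $(1-\varepsilon)^2-\varepsilon(1-\varepsilon)\ge1-3\varepsilon$, we find
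$$
\Phi(Gs)\ge(1-3\varepsilon)|s|^2-O(1+|s|),\qquad s\in\mathbb R^m.\tag{5.10}
$$

*Step 3: Taking conjugates.* Since $\Phi(0)$ is finite, (5.10) shows that $G$ is invertible. Hence $L$ has rank $m$ and $\Phi$ grows at least quadratically. Lemma 5.1(iii) yields
$$
\limsup_nF_n(\lambda)\le\frac{|G^\top\lambda|^2}{1-3\varepsilon}+O(1+|\lambda|).
$$
On the other hand,
$$
\frac{F_n(\lambda)+F_n(-\lambda)}2=\lambda^\top S\lambda-\sum_{\rm fixed}\log\big(1-(\lambda^\top x_{nj})^2\big)\ge\lambda^\top(S+\Pi_n)\lambda .
$$
Letting first $n$ and then $|\lambda|$ tend to infinity, we obtain
$$
S+\Pi\le(1-3\varepsilon)^{-1}GG^\top\le(1+6\varepsilon)GG^\top.\tag{5.11}
$$

Take $M=G^{-1}T_n$ in the definition of $D_n$. By (5.7) and (5.9), the contribution of the free indices converges in probability to
$$
p=\operatorname{tr}(G^{-1}SG^{-\top})-2m+(1-\varepsilon)m ,
$$
which must be nonnegative. The fixed indices contribute at most $2q+2\varepsilon m+o(1)$, where $q=\operatorname{tr}(G^{-1}\Pi G^{-\top})$. By (5.11), $p+q\le5\varepsilon m$. Hence $D_n\le12\varepsilon m+o_P(1)$. This contradicts the selection in Step 1 and proves (5.5). As $\varepsilon$ is arbitrary, $D_n=o_P(1)$ unconditionally.

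*Step 4: A nonrandom matrix.* Let $\hat M$ be the least squares minimizer of smallest norm in the definition of $D_n$. Let $\hat M'$ be its version for an independent sample. Let $\hat M''$ be its version for the sample made of the first half of the original sample and the second half of the independent one.

Put $X=\sum_{j\le n/2}f_n(Z_j)v_n(Z_j)^\top$. By $D_n=o_P(1)$, (5.1) and the Cauchy–Schwarz inequality, both $\hat MX$ and $\hat M''X$ equal $I/2+o_P(1)$. So $\hat M$ and $\hat M''$ are invertible with probability tending to one, and $\hat M''\hat M^{-1}=I+o_P(1)$. The second halves give $\hat M'(\hat M'')^{-1}=I+o_P(1)$ in the same way.

Thus $\hat M'\hat M^{-1}=I+o_P(1)$. By independence and Fubini's theorem, there are invertible values $M_n$ of $\hat M'$ with $M_n\hat M^{-1}=I+o_P(1)$. The identity
$$
M_nf_n-v_n=M_n\hat M^{-1}(\hat Mf_n-v_n)+(M_n\hat M^{-1}-I)v_n
$$
completes the proof. ∎

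We also record two standard facts about nonrandom functions $r_n$. First,
$$
\sum_{j=1}^n|r_n(Z_j)|^2=o_P(1)\iff n\int\min(1,|r_n|^2)\,dQ_n\to0.\tag{5.12}
$$
Both statements are equivalent to $(\int e^{-|r_n|^2}dQ_n)^n\to1$. Second, when they hold, truncation and Chebyshev's inequality give
$$
\sum_{j\in\mathcal I}r_n(Z_j)=(\#\mathcal I)\int r_n\mathbf 1[|r_n|\le1]\,dQ_n+o_P(1)\tag{5.13}
$$
for nonrandom index sets $\mathcal I=\mathcal I_n$.

**Proof of Theorem 5.1.** Suppose (b) holds. Lemma 4.2, applied to the functions $M_{nt\eta}f_{nt\eta}-v_n+A_nt/n$, gives (5.2). By (5.1) and Lemma 4.1(iii),
$$
\sup\big|\ell_n(f_{nt\eta})-|V_n-A_nt|^2\big|=o_P(1).\tag{5.14}
$$
This implies (a). From now on, assume (a).

*Step 1: Normalization along sequences.* Let $t_n$ be bounded and let $\eta_n\in H_n$. Put $c_n=t_n^\top J_nt_n$. Adding the expansions at $st_n$ and $-st_n$ and using $\ell_n\ge0$, we get $|V_n|^2+s^2c_n\ge-o_P(1)$ for every $s$. Hence $c_n\ge-o_P(1)$.

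For $f_n=f_{n,t_n,\eta_n}$ and $g_n=f_{n,-t_n/\varepsilon,\eta_n}$, condition (a) gives
$$
\ell_n(f_n)+\varepsilon\ell_n(g_n)=(1+\varepsilon)|V_n|^2+(1+1/\varepsilon)c_n+o_P(1).
$$
So Lemma 5.2 applies.

For each $(n,t,\eta)$, choose an invertible $M_{nt\eta}$ that minimizes
$$
n\int\min(1,|Mf_{nt\eta}-v_n|^2)\,dQ_n
$$
over invertible $M$ to within $1/n$. Replace $f_{nt\eta}$ by $M_{nt\eta}f_{nt\eta}$, which does not change $\ell_n$. By Lemma 5.2, both statements in (5.12) now hold for $r_n=f_{n,t_n,\eta_n}-v_n$, for every sequence as above.

Define $a_n(t,\eta)=-n\int r\mathbf 1[|r|\le1]\,dQ_n$ with $r=f_{nt\eta}-v_n$, and abbreviate $a_n=a_n(t_n,\eta_n)$. By (5.13), $\sum_jf_n(Z_j)=V_n-a_n+o_P(1)$. Using (4.2) at a unit vector $\lambda$ with $\lambda^\top a_n=-|a_n|$, we get $\ell_n(f_n)\ge2|a_n|-O_P(1)$. So $a_n$ is bounded, and Lemma 4.1(iii) gives
$$
\ell_n(f_n)=|V_n-a_n|^2+o_P(1).\tag{5.15}
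$$

*Step 2: The coefficients.* Fix one sequence $\eta_n^0\in H_n$. Let $A_n$ have columns $a_n(e_i,\eta_n^0)$, where $e_1,\dots,e_k$ is the standard basis. Every subsequence has a further one along which $(V_n,\Gamma_n,J_n)\Rightarrow(V,\Gamma,J)$ and $a_n(t,\eta_n^0)\to a(t)$ for all $t\in\mathbb Z^k$. By (a) and (5.15), almost surely,
$$
X(t):=-2t^\top\Gamma+t^\top Jt=-2a(t)^\top V+|a(t)|^2,\qquad t\in\mathbb Z^k .
$$
The entries of $\Gamma$ and $J$ are linear combinations of finitely many $X(t)$, so they are square-integrable. Hence $a(t)=-\frac12E[VX(t)]$ and $|a(t)|^2=E[X(t)]$ are both polynomials of degree at most two that vanish at zero. This forces $a$ to be linear: $a(t)=At$ with $A=\lim A_n$. Comparing coefficients gives $\Gamma=A^\top V$ and $J=A^\top A$.

Since the subsequence was arbitrary, $\Gamma_n=A_n^\top V_n+o_P(1)$ and $J_n=A_n^\top A_n+o_P(1)$. Thus (a) becomes (5.14). Comparing (5.14) with (5.15), and using $V_n\Rightarrow N(0,I)$, we also obtain
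$$
a_n(t_n,\eta_n)-A_nt_n\to0\tag{5.16}
$$
for all bounded $t_n$ and all $\eta_n\in H_n$.

*Step 3: Uniformity.* Fix $C$. By exchangeability it suffices to show, for $N=\lfloor n/2\rfloor$ and for $N=\lceil n/2\rceil$, that
$$
\sup\Big|\sum_{j\le N}(f_{nt\eta}-v_n)(Z_j)+\tfrac12A_nt\Big|=o_P(1).\tag{5.17}
$$
There are numbers $\delta_n\to0$ and measurable sets $\Omega_n\subset\mathcal Z^n$, with $P(\Omega_n)\to1$, on which the supremum in (5.14) is at most $\delta_n$. Fix $K$. Let $\mathcal G_n$ consist of the $z\in\mathcal Z^N$ for which $|\sum_{j\le N}v_n(z_j)|\le K$ and the section of $\Omega_n^c$ at $z$ has probability at most $P(\Omega_n^c)^{1/2}$. Then $Q_n^N(\mathcal G_n)\ge1-m/K^2-o(1)$. It is therefore enough to show that the left side of (5.17) tends to zero uniformly on $\mathcal G_n$.

Take arbitrary nonrandom $z_n\in\mathcal G_n$, $|t_n|\le C$ and $\eta_n\in H_n$, and write $f_n=f_{n,t_n,\eta_n}$. Along a subsequence, $\sum_{j\le N}v_n(z_{nj})\to b$ and $A_nt_n\to a$. Put
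$$
x_{nj}=f_n(z_{nj})\ \ (j\le N),\qquad y_{nj}=f_n(Z_j)\ \ (j>N),\qquad d_n=-a/2 .
$$
By Step 1, (5.13) and (5.16), we have $\xi_n=\sum_{j>N}v_n(Z_j)+o_P(1)$, and (C1) holds with $S=LL^\top=I/2$. By the definition of $\mathcal G_n$,
$$
\Lambda_n=|\xi_n+b-a|^2+o_P(1).
$$
Since $S$ is invertible, (C2) follows from Lemma 4.1(ii).

Lemma 5.1(ii) now identifies $\Phi(\xi)=|\xi+b-a|^2$. Part (iii) then gives
$$
\limsup_nF_n(\lambda)\le|\lambda|^2-2\lambda^\top(b-a).
$$
But $F_n(\lambda)\ge-2\lambda^\top(d_n+\sum_jx_{nj})$, because $\log(1+s)\le s$. Therefore
$$
\limsup_n2\lambda^\top\Big(b-\frac a2-\sum_{j\le N}x_{nj}\Big)\le|\lambda|^2,\qquad\lambda\in\mathbb R^m .
$$
Taking $\lambda$ to be arbitrarily small positive and negative multiples of the coordinate vectors, we conclude that $\sum_jx_{nj}\to b-a/2$. As the sequences and the subsequence were arbitrary, (5.17) follows. This proves (b). ∎

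**Proof of Theorems 1.1, 1.2 and 2.1.** Take $Q_n=Q$ and $v_n=n^{-1/2}W^{-1/2}w$. Then (B) holds and $V_n=W^{-1/2}U_n$. Let $f_{nt\eta}=u_n(\cdot,\theta_{nt},\eta)$, defined arbitrarily if $\theta_{nt}\notin\Theta$. In the setting of Section 1, $H_n$ is a single point and $u_n=u$.

Write the matrices of Theorem 5.1 as $W^{-1/2}A_n$ and $n^{-1/2}W^{-1/2}M_n(t,\eta)$. Then (b) consists of (1.4) and
$$
\sup\Big|M_n(t,\eta)\,n^{-1/2}\sum_{j=1}^nf_{nt\eta}(Z_j)-U_n+A_nt\Big|=o_P(1).\tag{5.18}
$$
Under (K0), Lemma 4.1 gives $-2\log\mathcal R_n(\theta)=|V_n|^2+o_P(1)$. So (1.3) is the same as (a), which proves the equivalence in Theorem 1.2.

Suppose next that (b) and (2.2) hold; in Section 1, (2.2) is equivalent to (K3). Along any sequence $(t_n,\eta_n)$ with $t_n$ bounded, we have $f_n\to w$ in $Q$-probability. By (5.2) and (5.12), also $M_nf_n\to w$ in $Q$-probability. Every limit point $B$ of
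$$
(M_n-I)/\max(1,|M_n-I|)
$$
therefore satisfies $Bw=0$ almost surely. Since $W$ is invertible, $B=0$. Hence $M_n(t,\eta)\to I$ uniformly, and these matrices can be removed from (5.18). This completes the proof of Theorem 1.2.

Now assume (2.2) and (2.3). Then (a) holds with $\Gamma_n=A^\top W^{-1}U_n$ and $J_n=A^\top W^{-1}A$, so (1.4) forces $A_n\to A$. The preceding paragraph gives (2.1).

Conversely, (2.1) gives (b) with $M_n=I$ and $A_n=A$. Theorem 5.1 then yields (2.3) and the assertion on mean squares, and the latter implies (2.2) by (5.12). This proves Theorem 2.1, of which Theorem 1.1 is a special case. ∎

## References

[1] Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

[2] Giné, E., Götze, F. and Mason, D. M. (1997). When is the Student t-statistic asymptotically standard normal? *Ann. Probab.* **25** 1514–1531.

[3] Giné, E. and Zinn, J. (1984). Some limit theorems for empirical processes. *Ann. Probab.* **12** 929–989.

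[4] Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37** 1079–1111.

[5] Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2018). Hybrid combinations of parametric and empirical likelihoods. *Statist. Sinica* **28** 2389–2407. arXiv:2602.18651.

[6] Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report. arXiv:1107.3806.

[7] Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

[8] Molanes Lopez, E. M., Van Keilegom, I. and Veraverbeke, N. (2009). Empirical likelihood for non-smooth criterion functions. *Scand. J. Statist.* **36** 413–432.

[9] Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

[10] Owen, A. B. (2001). *Empirical Likelihood*. Chapman & Hall/CRC, London.

[11] Parente, P. M. D. C. and Smith, R. J. (2011). GEL methods for nonsmooth moment indicators. *Econometric Theory* **27** 74–113.

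[12] Peng, H. and Schick, A. (2018). Maximum empirical likelihood estimation and related topics. *Electron. J. Stat.* **12** 2962–2994.

[13] Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* **22** 300–325.

[14] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press, Princeton.

[15] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
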